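# The Cost in Common Information of Removing Latent Factors from a Gaussian Markov Chain

Claude

*Autonomous unpublished manuscript*

***Abstract*— An exact factor model of a Gaussian Markov chain of length $n$ needs $n-1$ factors if its information is finite. We determine how far this can be improved when a small relative entropy $\varepsilon$ is tolerated on the whole vector. Neighboring correlations are assumed bounded away from $0$ and $\pm1$. The latent variable is arbitrary, and factors are counted by the rank of the covariance it explains. Let $\Lambda=\frac12\log\frac{m^5}{n^4\varepsilon}$. For $m\le(n-1)/2$ and large $\Lambda$, we find the information needed beyond Wyner's common information to remove $m$ more factors, up to a factor $1+O(\Lambda^{-1/2})$ and an additive constant. No finite amount of information removes more than $(n-1)/2$. For fixed $\varepsilon$, the number of factors removable at no extra cost has order $n^{4/5}$. For a stationary chain with correlation $\rho>0$, a budget of $R>\log(1+\rho)$ nats per variable removes $(2\gamma+o(1))\,n/\log n$ factors and no more, where $e^{2R}=1+\rho^2+2\rho\cosh\gamma$. For polynomially small $\varepsilon$ and large $R$, the order $n/\log n$ persists on connected graphs of bounded degree, under non-degeneracy and a sign condition that every tree satisfies.**

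Keywords: Common Information, Factor Analysis, Gaussian Markov Chains, Jacobi Matrices

## I. Introduction

Wyner's common information $C(\mathbf X)$ is the least value of $I(\mathbf X;Y)$ over latent variables $Y$ that make the coordinates of $\mathbf X$ conditionally independent [1], [2]. It measures the shared randomness that separate terminals need in order to synthesize $\mathbf X$. For a Gaussian vector with covariance $\Sigma$, it is found by maximizing $\log|D|$ over diagonal matrices $0\prec D\preceq\Sigma$ [3]–[5]. Moharrer and Wei [5] named this program constrained minimum determinant factor analysis (CMDFA) and studied the rank of $\Sigma-D$, which is the number of latent factors. Latent stars were treated further in [6].

For a Markov chain, [5, Theorem 5] shows that the CMDFA solution has rank $n-1$ or $n-2$, and its authors conclude that chains hardly admit dimension reduction. The rank is in fact $n-1$. Indeed $\Sigma-D=D(D^{-1}-\Sigma^{-1})\Sigma$, and an irreducible tridiagonal matrix has nullity at most one. This observation is classical in substance [7]; see [8] for related exact rank theorems. It is, however, unstable.

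*Example 1:* Let $X_1-X_2-X_3$ be a chain with unit variances. The single factor $Y=X_2$ makes the coordinates conditionally independent, but carries infinite information. Now add independent noise of variance $\sigma^2$ to the second output. The resulting one-factor model has relative entropy $\varepsilon\asymp\sigma^4$ from the chain, and its information is $\frac14\log(1/\varepsilon)+O(1)$.

Thus information can be exchanged for dimension once any error is allowed. Whether a chain admits dimension reduction is a question about the price of this exchange.

Approximate rank reduction has been studied algorithmically in [9], [10], and within a relative entropy ball in [11], without an information budget. In [12], the approximate common information of a singular Gaussian pair is shown to grow logarithmically, with a coefficient given by a dimension. There the singularity belongs to the source. Here the source is well conditioned, and the cost comes from the limit on the number of factors. We know of no earlier work that determines this cost for chains.

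We prove a lower bound that holds for Gaussian and non-Gaussian latent models, and we construct Gaussian models that match it. The construction uses the exponentially small eigenvalue splitting of multiple-well Schrödinger operators [13]. The lower bound uses the determinant identity behind the Thouless formula [14] and IMS localization [15]. These tools are standard, and we derive the forms we need. The matrix facts used without proof can be found in [16].

Section II formulates the problem, Section III states the results, and Section IV concludes. Proofs are in the appendices.

## II. Problem Formulation

Logarithms are natural. We write $|M|$ for the determinant, $M'$ for the transpose, and $\lambda_1(M)\le\lambda_2(M)\le\cdots$ for the eigenvalues of a symmetric matrix.

Let $\mathbf X\sim\mathcal N(0,K^{-1})$ in $\mathbb R^n$. Fix $d\ge2$ and $b,\kappa\in(0,1)$. We call $\mathbf X$ *regular* if, after rescaling its coordinates and changing their signs,

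- $K$ has unit diagonal and $K\succeq\kappa I$;
- the graph of the nonzero off-diagonal entries of $K$ is connected, with degrees at most $d$;
- $K_{ij}\ge b$ on every edge.

We always use this normalization. It gives $K_{ij}<1$ on edges, $K\preceq(d+1)I$ and $\kappa^n\le|K|\le1$. Unless stated otherwise, all constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d,b,\kappa$.

A Markov chain whose neighboring correlations satisfy $0<\rho_-\le|\rho_i|\le\rho_+<1$ is regular, with $d=2$ and with $b,\kappa$ depending only on $\rho_\pm$. To see this, note that its correlation matrix has norm at most $(1+\rho_+)/(1-\rho_+)$. The inverse is tridiagonal, with diagonal entries in $[1,(1+\rho_+^2)/(1-\rho_+^2)]$ and off-diagonal entries $-\rho_i/(1-\rho_i^2)$.

A *latent model* is a pair $(\hat{\mathbf X},Y)$ in which the coordinates of $\hat{\mathbf X}\in\mathbb R^n$ are conditionally independent given $Y$. Its *number of factors* is the rank of $\operatorname{Cov}(\mathbb E[\hat{\mathbf X}\mid Y])$. For the affine model $\hat{\mathbf X}=A\mathbf Y+\mathbf Z$ with $\mathbf Y\in\mathbb R^k$, this is at most $k$. Define

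$$
C(m,\varepsilon)=\inf\big\{I(\hat{\mathbf X};Y):\ \text{at most } n-1-m \text{ factors},\ D_{\rm KL}(\hat{\mathbf X}\|\mathbf X)\le\varepsilon\big\},\tag{1}
$$

with $\inf\emptyset=\infty$. So $m$ counts the factors removed from the exact solution, and $C(m,\varepsilon)$ is nondecreasing in $m$. The error $\varepsilon$ is not divided by $n$.

For a positive diagonal matrix $L$, which plays the role of $D^{-1}$, put $\Psi(L)=\frac12\log(|L|/|K|)$. The following lemma, proved in Appendix I, turns (1) into a question about small eigenvalues of $L-K$.

*Lemma 1:* There are constants $\varepsilon_0>0$ and $c_0\ge1$ such that the following hold for regular $\mathbf X$, $0\le\varepsilon\le\varepsilon_0$ and $\delta=c_0\sqrt\varepsilon$.

(a) Every model admissible in (1) with finite information yields a diagonal $L\succeq\frac12I$ and a decomposition

$$
L-K=P+E,\qquad P\succeq0,\quad\operatorname{rank}P\le n-1-m,\quad\|E\|_F\le\delta,
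$$

such that $I(\hat{\mathbf X};Y)\ge\Psi(L)-O(\sqrt{n\varepsilon})$.

(b) If $m\ge1$, $L\succeq K$ is diagonal and $\lambda_{m+1}(L-K)\le\kappa\sqrt{\varepsilon/m}$, then $C(m,\varepsilon)\le\Psi(L)$. This bound is achieved by a Gaussian affine model.

In this notation CMDFA reads $C(\mathbf X)=\min\{\Psi(L):L\succeq K\}$.

Now let $\mathbf X$ be a chain, and write $b_i=K_{i,i+1}$ and $b_0=b_n=0$. For $g\in\mathbb R^{n-1}$, let $L(g)$ be the diagonal matrix with entries

$$
L_i(g)=1+b_ie^{g_i}+b_{i-1}e^{-g_{i-1}},
$$

and put $F(g)=\Psi(L(g))$. Then $L(g)\succeq K$, because

$$
x'(L(g)-K)x=\sum_{i=1}^{n-1}b_i\big(e^{g_i/2}x_i-e^{-g_i/2}x_{i+1}\big)^2.\tag{2}
$$

Conversely, let $L\succ K$ be diagonal. Let $p_1,\dots,p_n>0$ be the pivots of $L-K$, so that $L_i-1=p_i+b_{i-1}^2/p_{i-1}$. With $g_i=\log(p_i/b_i)$ we get

$$
L_i=L_i(g)\ \ (i<n),\qquad L_n=L_n(g)+p_n.\tag{3}
$$

Hence $C(\mathbf X)=\min F$. Our answer is expressed through the same convex program with one linear constraint added:

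$$
\Phi(s)=\min\Big\{F(g):\sum_ig_i\ge s\Big\},\qquad\Delta(s)=\Phi(s)-C(\mathbf X).\tag{4}
$$

*Lemma 2:* For a regular chain, $\Phi$ is nondecreasing and satisfies:

(a) $\Phi(s)-\Phi(s')\lesssim(s-s')\min(s/n,1)$ for $s\ge4$ and $s'\le s$;

(b) $\Delta(s)\asymp s\min(s/n,1)$ for $s\ge8$;

(c) $\Phi(s)=s/2+O(n)$ for $s\ge0$.

The proof is in Appendix II.

## III. Main Results

### A. Markov Chains

The main theorem is proved in Appendices III and IV.

*Theorem 1:* There are constants $\varepsilon_0,\Lambda_0>0$ with the following property. Let $\mathbf X$ be a regular chain, let $0<\varepsilon\le\varepsilon_0$ and $1\le m\le n-1$, and set

$$
\Lambda=\frac12\log\frac{m^5}{n^4\varepsilon}.
$$

(i) If $m\le(n-1)/2$ and $\Lambda\le-\Lambda_0$, then $C(m,\varepsilon)\le C(\mathbf X)$.

(ii) If $m\le(n-1)/2$ and $\Lambda\ge\Lambda_0$, then

$$
C(m,\varepsilon)=C(\mathbf X)+\big(1+O(\Lambda^{-1/2})\big)\,\Delta(m\Lambda)+O(1).\tag{5}
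$$

(iii) If $m>(n-1)/2$, then $C(m,\varepsilon)=\infty$.

*Remark 1:* By Lemma 2, the extra cost in (5) has order $\min(m^2\Lambda^2/n,\ m\Lambda)$, up to the additive constant. The three parameters enter the leading term only through $n$ and the product $m\Lambda$.

*Corollary 1:* Consider regular chains with common constants $b,\kappa$.

(a) Fix $\varepsilon\in(0,\varepsilon_0]$ and let $n\to\infty$. The largest $m$ with $C(m,\varepsilon)\le C(\mathbf X)$ has order $(n^4\varepsilon)^{1/5}$. This remains true if the budget is raised by $o(n^{3/5})$.

(b) Fix $\alpha>0$. If $\alpha n\le m\le(n-1)/2$, $\varepsilon\le\varepsilon_0$ and $n/\varepsilon\to\infty$, then

$$
C(m,\varepsilon)=\big(\tfrac14+o(1)\big)\,m\log(n/\varepsilon).
$$

Part (b) shows that the model in Example 1 is asymptotically optimal. It also shows that removing a constant fraction of the factors takes order $n\log n$ nats at fixed error, although $C(\mathbf X)=O(n)$.

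### B. Stationary Chains

For a stationary chain, (4) can be solved up to a constant. The signs of the correlations do not matter, so take $\rho>0$.

*Theorem 2:* Let $\Sigma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$ and $n\ge3$, and let

$$
f(\gamma)=\tfrac12\log(1+\rho^2+2\rho\cosh\gamma).
$$

Then $C(\mathbf X)=(n-1)\log(1+\rho)+O(1)$, and for $s\ge0$,

$$
0\le\Phi(s)-(n-1)f\Big(\frac s{n-1}\Big)\le-\tfrac12\log(1-\rho^2).\tag{6}
$$

*Corollary 2:* For this chain, fix $R>\log(1+\rho)$ and $\beta\ge0$. Let $\varepsilon=n^{-\beta+o(1)}$ with $\varepsilon\le\varepsilon_0$. As $n\to\infty$, the least number of factors of a latent model with error at most $\varepsilon$ and information at most $nR$ is

$$
n-\left(\frac{2}{1+\beta}\operatorname{arccosh}\frac{e^{2R}-1-\rho^2}{2\rho}+o(1)\right)\frac n{\log n}.\tag{7}
$$

Theorem 2 and both corollaries are proved in Appendix V.

*Remark 2:* Taking $\beta=0$ covers both fixed error and slowly vanishing error. So, for stationary chains, the rank bound of [5] survives approximation in the form $n-\Theta(n/\log n)$ at every fixed rate above Wyner's. The second-order term in (7) cannot be improved.

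### C. Other Sparse Graphs

The order $n/\log n$ is not special to chains. The sign condition in the definition of regularity can be met on every tree. It also holds for Gaussian free fields on bipartite graphs, such as boxes in a square lattice. The next theorem is proved in Appendix VI.

*Theorem 3:* Let $\mathbf X$ be regular, $0<\varepsilon\le\varepsilon_0$ and $1\le m\le n-1$. Then

$$
C(m,\varepsilon)\ge\frac{m}{32d^2}\log\frac1\varepsilon-O(n).
$$

If also $m+1\le n/(d+1)$, then

$$
C(m,\varepsilon)\le\frac{d(m+1)}4\log\frac m\varepsilon+O(n).
$$

Consequently there is a constant $R_0$ such that, for fixed $R\ge R_0$ and $\beta>0$, the largest $m$ with $C(m,n^{-\beta})\le nR$ has order $n/\log n$. These last implied constants also depend on $R$ and $\beta$.

*Remark 3:* The sign condition cannot be dropped. Let $n=2q+1$, let $u_j$ be the indicator vector of $\{2j-1,2j,2j+1\}$, and put $K=6I-\sum_{j=1}^qu_ju_j'$. The Gram matrix of the $u_j$ has norm at most $5$, so $K\succeq I$. The graph is a chain of triangles, and after rescaling all other conditions of regularity hold. Yet $L=6I$ gives an exact model with $(n-1)/2$ factors and information at most $\frac n2\log6$.

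## IV. Conclusion

For regular Gaussian chains and small error, we found the cost in common information of going below $n-1$ latent factors. At fixed error, order $n^{4/5}$ factors can be removed at no extra cost, and a constant fraction costs order $n\log n$ nats. Fewer than $\lfloor n/2\rfloor$ factors never suffice at finite information. For stationary chains, a fixed rate above Wyner's removes order $n/\log n$ factors, with an explicit constant. We have not determined the constant in the $n^{4/5}$ threshold. On general graphs our lower bound is informative only when the error tends to zero.

## Appendix I: Proof of Lemma 1

(a) Finite divergence from a Gaussian implies that $\hat{\mathbf X}$ has finite second moments and finite differential entropy. Let $\hat\Sigma$ be its covariance. By conditional independence, $D=\mathbb E\operatorname{Cov}(\hat{\mathbf X}\mid Y)$ is diagonal. The matrix $\hat\Sigma-D=\operatorname{Cov}(\mathbb E[\hat{\mathbf X}\mid Y])$ is positive semidefinite, with rank at most $n-1-m$. The maximum entropy bound gives $h(\hat{\mathbf X}\mid Y)\le\frac12\log|2\pi eD|$. In particular $D\succ0$, since the information is finite.

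Let $\mathbf X_G$ be Gaussian with the mean and covariance of $\hat{\mathbf X}$. Then

$$
D_{\rm KL}(\hat{\mathbf X}\|\mathbf X)=\big[h(\mathbf X_G)-h(\hat{\mathbf X})\big]+D_{\rm KL}(\mathbf X_G\|\mathbf X).
$$

Both terms are nonnegative, so each is at most $\varepsilon$. The first gives

$$
I(\hat{\mathbf X};Y)\ge\tfrac12\log(|\hat\Sigma|/|D|)-\varepsilon.
$$

The second gives $\sum_j(\nu_j-1-\log\nu_j)\le2\varepsilon$, where the $\nu_j$ are the eigenvalues of $K^{1/2}\hat\Sigma K^{1/2}$. For small $\varepsilon_0$ this forces $\nu_j\in[\frac12,2]$ and $\sum_j(\nu_j-1)^2\lesssim\varepsilon$. Hence $E=\hat\Sigma^{-1}-K$ satisfies $\|E\|_F\le c_0\sqrt\varepsilon$, and $\sum_j|\log\nu_j|\lesssim\sqrt{n\varepsilon}$.

Put $L=D^{-1}$ and $P=L-\hat\Sigma^{-1}$. Then $P\succeq0$, and $P=D^{-1}(\hat\Sigma-D)\hat\Sigma^{-1}$ has the required rank. Also $L_i\ge1-\delta\ge\frac12$ for small $\varepsilon_0$. Finally, $\frac12\log(|\hat\Sigma|/|D|)=\Psi(L)+\frac12\sum_j\log\nu_j$, which gives the information bound.

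(b) Let $E\succeq0$ be the part of the spectral decomposition of $L-K$ that belongs to its $m+1$ smallest eigenvalues. Then $\|E\|_F^2\le2\kappa^2\varepsilon$. Also $L-(K+E)\succeq0$ has rank at most $n-1-m$. So $(K+E)^{-1}=AA'+L^{-1}$ for a matrix $A$ with at most $n-1-m$ columns.

The corresponding Gaussian model has information $\frac12\log(|L|/|K+E|)\le\Psi(L)$. If $x_j\ge0$ are the eigenvalues of $K^{-1/2}EK^{-1/2}$, its error is

$$
\frac12\sum_j\Big(\frac1{1+x_j}-1+\log(1+x_j)\Big)\le\frac14\sum_jx_j^2\le\frac{\|E\|_F^2}{4\kappa^2}\le\varepsilon.\qquad\blacksquare
$$

## Appendix II: Proof of Lemma 2

Fix $t\ge0$ and put $\mu=1-e^{-t}$. The function $F$ is smooth with positive definite Hessian. Since $\log L_i(g)\ge\max(0,g_i,-g_{i-1})+\log b$, where undefined entries are omitted, we have

$$
2F(g)-\mu\sum_ig_i\ge\tfrac12(1-\mu)\|g\|_1-O(n).
$$

Thus the left side has a unique minimizer $g^t$, which is continuous in $t$. Define

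$$
\ell_i=L_i(g^t),\qquad a_i=\frac{b_i}{\sqrt{\ell_i\ell_{i+1}}},\qquad\theta_i=g_i^t+\frac12\log\frac{\ell_{i+1}}{\ell_i},
$$

with $a_0=a_n=0$. Stationarity and the definition of $L_i$ become

$$
2a_i\sinh\theta_i=\mu,\qquad1=\frac1{\ell_i}+a_ie^{\theta_i}+a_{i-1}e^{-\theta_{i-1}}.\tag{8}
$$

In particular $\theta_i\ge0$. For $i<n$, subtracting the first equation from the second gives

$$
e^{-t}=\ell_i^{-1}+a_ie^{-\theta_i}+a_{i-1}e^{-\theta_{i-1}}.
$$

Since $\ell_i\ge1$ and $a_i,a_{i-1}\le\ell_i^{-1/2}$, we obtain the first bound below. The second follows from (8) at $i=n$:

$$
e^t\le\ell_i\le9e^{2t}\ \ (i<n),\qquad1\le\ell_n\le4.\tag{9}
$$

Inserting (9) into $\sinh\theta_i=\mu\sqrt{\ell_i\ell_{i+1}}/(2b_i)$ yields $\sinh(t/2)\le\sinh\theta_i\le(9/b)\sinh2t$. Therefore

$$
t/2\le\theta_i\le18t/b.\tag{10}
$$

Let $s(t)=\sum_ig_i^t=\sum_i\theta_i+\frac12\log(\ell_1/\ell_n)$. By (9),

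$$
-1\le s(t)-\sum_i\theta_i\le t+2.\tag{11}
$$

So $-1\le s(0)\le2$. By continuity and (10), every $s\ge4$ equals $s(t)$ for some $t$, and

$$
t\asymp s/n,\qquad\mu\asymp\min(s/n,1).\tag{12}
$$

The minimality of $g^t$ shows that $\Phi(s)=F(g^t)$, and that

$$
\Phi(s')\ge\Phi(s)+\tfrac\mu2(s'-s)\quad\text{for all }s'.
$$

This proves (a). Taking $s'=-1$ in (a), where $\Phi(-1)=C(\mathbf X)$, gives the upper bound in (b). Applying the last display at the point $s/2$, with $s'=s$, gives the lower bound.

For (c), the inequality $L_i(g)\ge be^{g_i}$ for $i<n$ gives $\Phi(s)\ge s/2-O(n)$. The choice $g_i=s/(n-1)$ gives the reverse inequality. $\blacksquare$

## Appendix III: Proof of Theorem 1, Lower Bounds

Take an admissible model with finite information. Let $L,P,E,\delta$ be as in Lemma 1(a), and put $J=L-K$.

**Part (iii).** We have $J+2\delta I\succ0$, so (3) gives $J+2\delta I\succeq L(g)-K$ for some $g$. In (2), keep only the terms with odd $i$. These are $\lfloor n/2\rfloor$ rank-one forms with disjoint supports, and their nonzero eigenvalues are $b_i(e^{g_i}+e^{-g_i})\ge2b$.

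Hence $P\succeq J-\delta I$ has at least $\lfloor n/2\rfloor$ eigenvalues that are at least $2b-3\delta$. This number is positive for small $\varepsilon_0$. Thus $n-1-m\ge\lfloor n/2\rfloor$, which implies $m\le(n-1)/2$.

**Lower bound in (ii).** Put

$$
\eta=(m/n)^2,\qquad\tau=\delta/\sqrt m=c_0\eta e^{-\Lambda}.
$$

For large $\Lambda_0$ we have $\tau\le\eta$.

*Step 1: a diagonal correction of small trace makes $J$ positive semidefinite.* The obvious correction $\delta I$ can be far too expensive, so we localize.

Let $r=\lceil n/m\rceil$. For $q=0,\dots,\lceil n/r\rceil$, let $\chi_q$ be the diagonal matrix with entries $\chi_q(i)=\cos\frac{\pi(i-qr)}{2r}$ when $|i-qr|<r$, and $0$ otherwise. Then

$$
\sum_q\chi_q(i)^2=1,\qquad\sum_q\chi_q(i)\chi_q(i+1)=\cos\frac\pi{2r}.
$$

Hence $J-\sum_q\chi_qJ\chi_q$ is tridiagonal with zero diagonal. Its norm is at most $2(1-\cos\frac\pi{2r})\le3/r^2$.

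Let $e_q$ be the Frobenius norm of the principal submatrix of $E$ on the support of $\chi_q$. Each index lies in at most two supports, so $\sum_qe_q^2\le2\delta^2$. Also $\chi_qJ\chi_q\succeq\chi_qE\chi_q\succeq-e_q\chi_q^2$. Therefore the diagonal matrix

$$
W=\frac3{r^2}I+\sum_qe_q\chi_q^2\succeq0
$$

satisfies $J+W\succeq0$. There are at most $m+1$ values of $q$, so Cauchy–Schwarz gives

$$
\operatorname{tr}W\le\frac{3n}{r^2}+2r\delta\sqrt{2(m+1)}\lesssim\frac{m^2}n+n\tau\lesssim\frac{m^2}n.
$$

Put $\tilde L=L+W+\eta I$ and $\tilde J=\tilde L-K\succ0$. Since $L_i\ge\frac12$,

$$
\Psi(\tilde L)\le\Psi(L)+\operatorname{tr}W+n\eta=\Psi(L)+O(m^2/n).\tag{13}
$$

*Step 2: the cluster of small eigenvalues forces $|\tilde J|$ to be large.* Write $\lambda_k=\lambda_k(J)$. The $m+1$ smallest eigenvalues of $P$ vanish, so the Hoffman–Wielandt inequality gives $\sum_{k\le m+1}\lambda_k^2\le\delta^2$. Choose $j\le m+1$ with $|\lambda_j|$ smallest. Then $|\lambda_j|\le\tau$.

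The matrix $J$ is irreducible and tridiagonal. Its eigenvalues are therefore simple, and

$$
\big[(J-zI)^{-1}\big]_{1n}=\frac{\prod_ib_i}{\prod_k(\lambda_k-z)}.
$$

The residue at $\lambda_j$ has absolute value $|u_1u_n|\le1$, where $u$ is the corresponding unit eigenvector. Thus $\prod_ib_i\le\prod_{k\ne j}|\lambda_k-\lambda_j|$.

For $k\le m+1$ we have $|\lambda_k-\lambda_j|\le2|\lambda_k|$. By the arithmetic–geometric mean inequality, the product of these $m$ factors is at most $(2\tau)^m$. For $k>m+1$ we have $0\le\lambda_k-\lambda_j\le\lambda_k+\eta$. Hence

$$
\prod_ib_i\le(2\tau)^m\prod_{k>m+1}(\lambda_k+\eta).
$$

On the other hand, $\tilde J\succeq\eta I$ and $\tilde J\succeq J+\eta I$. So $|\tilde J|\ge\eta^{m+1}\prod_{k>m+1}(\lambda_k+\eta)$, and

$$
\log\frac{|\tilde J|}{\prod_ib_i}\ge m\log\frac\eta{2\tau}+\log\eta=m\Lambda-m\log(2c_0)-2\log\frac nm=:s'.\tag{14}
$$

*Step 3: a large determinant costs information.* Apply (3) to $\tilde L$. By (14), the resulting $g$ and last pivot satisfy $\sum_ig_i+\log p_n\ge s'$. Obtain $\tilde g$ from $g$ by replacing its last entry with

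$$
\tilde g_{n-1}=\max(g_{n-1},0)+\log\tilde L_n.
$$

Since $\tilde L_n\ge\max(p_n,1)$, we have $\sum_i\tilde g_i\ge s'$. Moreover,

$$
L_i(\tilde g)=\tilde L_i\ \ (i\le n-2),\qquad L_{n-1}(\tilde g)\le2\tilde L_{n-1}\tilde L_n,\qquad L_n(\tilde g)\le2.
$$

Therefore $\Phi(s')\le F(\tilde g)\le\Psi(\tilde L)+\log2$. Combine this with (13), Lemma 1(a), and $\sqrt{n\varepsilon}=m^{5/2}n^{-3/2}e^{-\Lambda}\le m^2/n$. We obtain

$$
I(\hat{\mathbf X};Y)\ge\Phi(s')-O(m^2/n+1).
$$

*Step 4: the error terms.* Let $\gamma=m\Lambda/n$ and $\omega=\min(\gamma,1)$. By Lemma 2(a),

$$
\Phi(m\Lambda)-\Phi(s')\lesssim\omega\big(m+\log(n/m)\big).
$$

Here $\log(n/m)=\log\Lambda+\log(1/\gamma)$ and $\omega\log(1/\gamma)\le1$. Also $m^2/n\le m\omega$. It follows that

$$
C(m,\varepsilon)\ge\Phi(m\Lambda)-O(m\omega\log\Lambda+1).
$$

By Lemma 2(b), $\Delta(m\Lambda)\asymp m\omega\Lambda$. This proves the lower bound in (5), with relative error $O(\Lambda^{-1}\log\Lambda)$. $\blacksquare$

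## Appendix IV: Proof of Theorem 1, Constructions

By Lemma 1(b), $C(m,\varepsilon)\le F(g)$ for any $g$ such that

$$
\lambda_{m+1}(L(g)-K)\le\kappa\sqrt{\varepsilon/m}=\kappa(m/n)^2e^{-\Lambda}.\tag{15}
$$

We use the notation of Appendix II.

**Part (i).** Take $t=0$. Then $F(g^0)=C(\mathbf X)$, $\theta_i=0$ and $1\le\ell_i\le9$. For $x_i=\ell_i^{-1/2}\varphi_i$, the form (2) equals $\sum_ia_i(\varphi_i-\varphi_{i+1})^2$, where $a_i\le1$. Also $\|x\|^2\ge\|\varphi\|^2/9$. Comparison with the Laplacian of the path gives

$$
\lambda_{m+1}(L(g^0)-K)\le36\sin^2\frac{\pi m}{2n}\le9\pi^2(m/n)^2.
$$

So (15) holds if $\Lambda\le-\Lambda_0$ and $\Lambda_0$ is large.

**Upper bound in (ii).** With $\omega$ as in Appendix III, it suffices to prove

$$
C(m,\varepsilon)\le\Phi(m\Lambda)+O(m\omega\sqrt\Lambda).\tag{16}
$$

*Case 1: $m/n\le\Lambda^{-1/2}$.* Let $s=m(\Lambda+B\sqrt\Lambda)$, where $B$ is a constant chosen below and $\Lambda_0\ge B^2$. Then $m\Lambda\le s\le2m\Lambda$. Choose $t$ with $s(t)=s$, and write

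$$
\bar\theta=\max_i\theta_i,\qquad\Theta=\sum_i\theta_i,\qquad H=\frac\Theta{2m}-\bar\theta.
$$

By (10)–(12),

$$
\bar\theta\asymp t\asymp m\Lambda/n\le\sqrt\Lambda,\qquad\Theta/m\ge\Lambda+B\sqrt\Lambda-O(\sqrt\Lambda),\tag{17}
$$

with implied constants independent of $B$. In particular $H\ge2$ for large $\Lambda_0$.

Divide the edges of the path into $2m$ consecutive runs, each with $\theta$-sum at least $H$. To do so, end each of the first $2m-1$ runs as soon as its sum reaches $H$. Each then has sum less than $H+\bar\theta=\Theta/(2m)$, so enough remains for the last run. Set $\sigma_i=-1$ on odd-numbered runs and $\sigma_i=1$ on even-numbered runs, and define

$$
g_i=\sigma_i\theta_i-\tfrac12\log(\ell_{i+1}/\ell_i).
$$

These sign changes do not increase the information. Indeed,

$$
\frac{L_i(g)}{\ell_i}=\frac1{\ell_i}+a_ie^{\sigma_i\theta_i}+a_{i-1}e^{-\sigma_{i-1}\theta_{i-1}}.
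$$

The sum of these ratios is $\sum_i\ell_i^{-1}+2\sum_ia_i\cosh\theta_i$, which does not depend on the signs. By (8) it equals $n$. The arithmetic–geometric mean inequality now gives

$$
F(g)\le F(g^t)=\Phi(s).\tag{18}
$$

We next find $m+1$ small eigenvalues. Define heights by $v_1=0$ and $v_{i+1}-v_i=\sigma_i\theta_i$. This profile has $m+1$ peaks, including both endpoints, separated by $m$ valleys. For a peak $p$, set

$$
\varphi_i=\min\{1,\max\{0,\ v_i-v_p+H\}\}
$$

at the vertices of the runs adjoining $p$, and $\varphi_i=0$ elsewhere. Put $x_i=\ell_i^{-1/2}e^{v_i-v_p}\varphi_i$. Substitution in (2) gives

$$
x'(L(g)-K)x=\sum_ia_ie^{v_i+v_{i+1}-2v_p}(\varphi_i-\varphi_{i+1})^2.
$$

The function $\varphi$ vanishes at the valleys. On an edge where it changes, the lower endpoint has height less than $v_p+1-H$, so $v_i+v_{i+1}-2v_p\le2-2H+\bar\theta$. Each change has size at most $\bar\theta$, and the total variation of $\varphi$ is at most $2$. Hence

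$$
x'(L(g)-K)x\le2\bar\theta\,e^{2-2H+\bar\theta}.
$$

The peak and the next $\lfloor1/\bar\theta\rfloor$ vertices along an adjoining run have $v_i\ge v_p-1$ and $\varphi_i=1$. By (9), $\|x\|^2\ge e^{-2-2t}/(9\bar\theta)$.

The supports of the vectors for different peaks are separated by valleys. These $m+1$ vectors are therefore orthogonal both in the Euclidean inner product and with respect to the tridiagonal matrix $L(g)-K$. The min–max principle and (17) give

$$
\begin{aligned}
\lambda_{m+1}(L(g)-K)&\le18e^4\,\bar\theta^2\exp\big(3\bar\theta+2t-\Theta/m\big)\\
&\le(m/n)^2\exp\big(-\Lambda-B\sqrt\Lambda+O(\sqrt\Lambda)\big).
\end{aligned}
$$

Choose $B$ large enough that (15) holds. Then (18) and Lemma 2(a) give (16).

*Case 2: $m/n>\Lambda^{-1/2}$.* Here $\omega=1$ and $n<m\sqrt\Lambda$. Put $T=\Lambda+\log(2\Lambda/\kappa)$. For $1\le j\le m$, set $g_{2j-1}=-T$ and $g_{2j}=T$, and set all other $g_i$ to zero. This is possible because $2m\le n-1$.

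Consider the indicator vectors of the $m+1$ sets

$$
\{1\},\ \{3\},\ \dots,\ \{2m-1\},\ \{2m+1,\dots,n\}.
$$

They are orthogonal in both senses above. By (2), each has Rayleigh quotient at most $2e^{-T}=\kappa e^{-\Lambda}/\Lambda$. So (15) holds.

We have $L_{2j}(g)\le3e^T$ for $j\le m$, and all other entries are at most $3$. By Lemma 2(c),

$$
F(g)\le mT/2+O(n)\le\Phi(m\Lambda)+O(n+m\log\Lambda),
$$

which gives (16). $\blacksquare$

## Appendix V: Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Up to signs, $(1-\rho^2)\Sigma^{-1}$ has diagonal $(k_1,\dots,k_n)=(1,1+\rho^2,\dots,1+\rho^2,1)$, off-diagonal entries $\rho$, and determinant $1-\rho^2$. Put $y_i=g_i+\frac12\log(k_i/k_{i+1})$, so that $\sum_iy_i=\sum_ig_i$. Define the convex function

$$
G(x,y)=\log(1+\rho^2+\rho e^x+\rho e^{-y}).
$$

Undoing the normalization of $K$ gives

$$
2F(g)=\log\big[(1+\rho e^{y_1})(1+\rho e^{-y_{n-1}})\big]+\sum_{i=2}^{n-1}G(y_i,y_{i-1})-\log(1-\rho^2).
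$$

If every $y_i$ equals $\gamma$, then $F(g)=(n-1)f(\gamma)-\frac12\log(1-\rho^2)$. This proves the upper bound in (6).

In general, the first term is at least $G(y_1,y_{n-1})-\log(1+\rho^2)$. Since $\log(1+\rho^2)+\log(1-\rho^2)\le0$, the quantity $2F(g)$ is at least the cyclic sum of the $n-1$ terms $G(y_i,y_{i-1})$, with $y_0=y_{n-1}$. Jensen's inequality gives $F(g)\ge(n-1)f(\bar y)$, where $\bar y$ is the mean of the $y_i$.

The function $f$ is even and increasing on $[0,\infty)$, with $f(0)=\log(1+\rho)$. This yields both the lower bound in (6) and the estimate of $C(\mathbf X)$. $\blacksquare$

**Corollary 1.** For (a), take $m=\lceil B(n^4\varepsilon)^{1/5}\rceil$, so that $\Lambda\to\frac52\log B$. If $B$ is a small constant, Theorem 1(i) applies. If $B$ is a large constant, (5) and Lemma 2(b) give

$$
C(m,\varepsilon)-C(\mathbf X)\gtrsim m^2/n\gtrsim\varepsilon^{2/5}n^{3/5}
$$

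for large $n$. Monotonicity in $m$ completes the argument.

For (b), we have $\Lambda=\frac12\log(n/\varepsilon)+O(\log(1/\alpha))\to\infty$. Apply (5), Lemma 2(c) and $C(\mathbf X)=O(n)$. $\blacksquare$

**Corollary 2.** Take $m=\lfloor xn/\log n\rfloor$ with $x>0$ fixed. Then $\Lambda=\big(\frac{1+\beta}2+o(1)\big)\log n$, so $m\Lambda/n\to(1+\beta)x/2$. By (5) and Theorem 2,

$$
C(m,\varepsilon)/n\to f\big((1+\beta)x/2\big).
$$

The limit is continuous and strictly increasing in $x$. Solving $f((1+\beta)x/2)=R$ and using monotonicity in $m$ gives (7). $\blacksquare$

## Appendix VI: Proof of Theorem 3

**Lower bound.** Take $L$ from Lemma 1(a), and let $\lambda_1=\lambda_1(L-K)\ge-\delta$. The matrix $J=L-K-\lambda_1I$ is positive semidefinite, and $\lambda_{m+1}(J)\le2\delta$. It is irreducible with nonpositive off-diagonal entries, so by Perron–Frobenius it has a positive null vector $\psi$. For $x_i=\psi_i\varphi_i$,

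$$
x'Jx=\sum_{ij\text{ an edge}}K_{ij}\psi_i\psi_j(\varphi_i-\varphi_j)^2.\tag{19}
$$

The equation $J\psi=0$ gives $b\psi_j\le J_{ii}\psi_i\le L_i\psi_i$ for adjacent $i,j$.

Give the edge $ij$ the weight $1+|\log(\psi_i/\psi_j)|$, which is at most $1+\log(1/b)+\log(2L_i)+\log(2L_j)$. Fix a spanning tree. Since $\log(2L_i)\ge0$ and $|K|\le1$, its total weight $w$ satisfies

$$
w\le2d\,\Psi(L)+O(n).\tag{20}
$$

Put $B=2dw/m$ and root the tree. While the component of the root has weight at least $B$, choose a lowest vertex in it whose descendant subtree has weight at least $B$. Delete the edges from this vertex to its children.

Each step deletes at most $d$ edges and detaches only components of weight less than $B$. It also lowers the weight of the root component by at least $B$. So at most $dw/B=m/2$ edges are deleted in all. We end with at most $m$ components, each of weight less than $B$.

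Require $\varphi$ to vanish at one vertex of each component. This imposes at most $m$ linear conditions. A component has fewer than $B$ edges, and $\psi$ varies on it by a factor of at most $e^B$. Cauchy–Schwarz along tree paths then gives, on each component,

$$
\sum_i\psi_i^2\varphi_i^2\le\frac{B(B+1)e^{2B}}b\sum_{ij}K_{ij}\psi_i\psi_j(\varphi_i-\varphi_j)^2.
$$

Sum over the components and use $B(B+1)\le e^{2B}$. By (19) and the min–max principle,

$$
2\delta\ge\lambda_{m+1}(J)\ge be^{-4B}.
$$

Thus $w\ge\frac m{16d}\log(1/\varepsilon)-O(m)$. Now (20) and Lemma 1(a) give the lower bound.

**Upper bound.** Since $m+1\le n/(d+1)$, the graph has an independent set $S$ of size $m+1$. Put $e^T=(d/\kappa)\sqrt{m/\varepsilon}$. Define the quadratic form of $L-K$ as a sum over edges. An edge $ij$ with $i\in S$ contributes $K_{ij}(e^{-T/2}x_i-e^{T/2}x_j)^2$, and every other edge contributes $K_{ij}(x_i-x_j)^2$. Then $L$ is diagonal and $L\succeq K$.

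The principal submatrix of $L-K$ on $S$ is diagonal, with entries at most $de^{-T}=\kappa\sqrt{\varepsilon/m}$. So Lemma 1(b) applies. At most $d(m+1)$ entries of $L$ exceed $1+d$, and these are at most $1+de^T$. Hence

$$
C(m,\varepsilon)\le\Psi(L)\le\frac{d(m+1)}2\,T+O(n)=\frac{d(m+1)}4\log\frac m\varepsilon+O(n).
$$

The last assertion of the theorem follows by setting $\varepsilon=n^{-\beta}$ in both bounds and taking $R_0$ larger than the constant in this $O(n)$ term. $\blacksquare$
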